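# Real-Time Sums of Reversible Markov Data with Subpolynomial Error under Approximate Age-Dependent Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-dependent differential privacy (DP) protects each user's present state against an adversary who has seen all earlier outputs. We ask how accurately a sum of bounded user values can be published in every time slot, forever, under the $(\epsilon,\delta)$ form of this notion. The users follow independent stationary finite Markov chains with mixing time at most $\tau$. We fix $\epsilon\le1$, and take $\delta\le1/10$ and all stationary probabilities to be at least inverse polynomial in $\tau$. Composition gives an error of about $\sqrt\tau$, which is unavoidable for general chains. We prove that for *reversible* chains an error of $\exp(O(\sqrt{\log\tau\log\log\tau}))$ suffices, for any number of users. The mechanism adds one data-independent noise process, uses no delay, and does not need the transition matrices. We also prove a lower bound of $\exp(\Omega(\sqrt{\log\tau\log\log\tau}))$ on the worst-case peak error. It applies to every mechanism if the adversary knows the other users' trajectories, which our mechanism tolerates. Without that knowledge, it applies to every mechanism that adds data-independent noise.

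## I. Introduction

### A. Background

A platform that reports traffic or electricity load must publish a fresh aggregate in every time slot. Its users often care most about hiding their present state. Zhang, Wei, Berry, and Huang [1] formalized this goal as *age-dependent DP*. Because data mixes, old outputs gradually become harmless, and publication can continue forever at a bounded privacy risk.

The cost in accuracy is less well understood. If the data takes $\tau$ slots to mix, about $\tau$ outputs carry information on the present state. In the two-state example of [1], the composition rule calls for Laplace noise of order $\tau$ when a sum is published in every slot. Gaussian noise reduces this to about $\sqrt\tau$. Aging the data or publishing less often saves noise, but causes a staleness error that grows with the population.

**Question 1.** *Must the error of real-time release grow polynomially with the mixing time?*

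The answer depends on *reversibility*, an assumption that [1] uses for its mechanism-independent guarantee and its case studies. For general chains the answer is yes, and for reversible chains it is no. This is so even though a reversible chain may change its value in every slot and may have many hidden states on many time scales.

**Question 2.** *What is the optimal error for reversible data?*

One might expect a power of $\log\tau$, as in continual counting [10], [11]. Against an adversary who knows the other users' data, the answer lies strictly between all powers of $\log\tau$ and all powers of $\tau$.

### B. Contributions

The rates below refer to the model and parameter range stated in the abstract.

- *A universal noise.* One noise process of size $\exp(O(\sqrt{\log\tau\log\log\tau}))$ protects every population of independent reversible users (Theorem 1). The users may follow different, unknown chains.
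- *Several moments at once.* The same noise protects a user's states in any $k\le1/\epsilon$ slots jointly, with parameters $(k\epsilon,k\delta)$, provided the compared values are not too improbable. This addresses, for sums, the adversary interested in part of the history that was left open in [1].
- *A matching lower bound.* The peak error is optimal up to the constant in the exponent (Theorem 2). This holds among all mechanisms when the other users' trajectories are known, and among additive mechanisms otherwise.
- *Limits.* Without reversibility, every mechanism has worst-case peak error $\Omega(\sqrt\tau)$. With $\delta=0$, so does every additive mechanism for reversible data (Propositions 3 and 4).

Section II discusses earlier work and Section III sets up the model. Sections IV and V prove the upper and lower bounds. Section VI gives the two limiting examples, and Section VII concludes.

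## II. Related Work

### A. Privacy of Time-Varying Data

**Protecting the present state.** The closest works are [1] and that of Cao *et al.* [2]. Both bound the leakage of a sequence of separately randomized releases of Markov data. The adversary of [2] knows the other users' data, as in our stronger definition. Luo *et al.* [3] extended [1] to coupled sequences. Koufogiannis and Pappas [4] used correlated noise to protect the current state of a known linear system. *These results do not give an error subpolynomial in the mixing time for all reversible chains.*

**Distributional privacy.** Age-dependent DP is an instance of Pufferfish privacy [5]. For Markov data, Song *et al.* [6] and Bai *et al.* [7] calibrate DP mechanisms to the stretch of time that a secret influences. Deng and Vidyashankar [8] calibrate noise through couplings, and Ye *et al.* [9] obtain perfect privacy through strong stationary times. *Our noise instead absorbs the law of a user's trajectory, without paying for each slot that the secret influences.*

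### B. Continual Release

Tree mechanisms [10], [11] hide one event with polylogarithmic error. A binary value that changes $w$ times can be hidden with error about $\sqrt w$ [12]. *A reversible user can change $\tau$ times per mixing time, so these bounds remain polynomial here.*

### C. Techniques

We use dyadic noise as in [10], [11], and a coarse-to-fine comparison in the spirit of Komlós, Major, and Tusnády [13]. Prescribing cumulants through a differential operator is the device behind Edgeworth series [14]. The low numerical rank of families of real exponentials is classical; see [15]. Our lower bound is a reconstruction attack in the sense of Dinur and Nissim [16]. Its passage from general to additive noise parallels [17], and Proposition 3 adapts the Fourier attack of [18].

## III. Model and Preliminary

### A. Model

*Users:* User $i\in\{1,\dots,n\}$ has a stationary Markov chain $(x_{i,t})_{t\ge0}$ on a finite set $\mathcal X_i$, with transition matrix $P_i$ and stationary distribution $\pi_i$. The chains are independent, and $X_t=(x_{i,t})_i$. The reversed chain has matrix $\hat P_i$, and user $i$ is *reversible* if $\hat P_i=P_i$.

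*Mixing:* Following [1], let
$$\Delta(t)=\max_{i,x,x'}\mathrm{TV}\big(\hat P_i^t(x,\cdot),\hat P_i^t(x',\cdot)\big).$$
This function is nonincreasing and submultiplicative. Let $\mathcal C(\tau,\mu)$ be the class of populations, of any size, with $\Delta(\tau)\le1/2$ and all $\pi_i(x)\ge\mu$. Let $\mathcal R(\tau,\mu)$ be the subclass in which all users are reversible.

*Release:* The query is $f(X_t)=\sum_i\phi_i(x_{i,t})$, with arbitrary $\phi_i:\mathcal X_i\to[-1,1]$. In each slot $t\ge1$ a mechanism publishes $Y_t$, based on $X_0,\dots,X_t$. It is *additive* if $Y_t=f(X_t)+Z_t$ for a process $Z$ independent of the data. It has *peak error at most $\sigma$* if, in every window of $\tau$ slots, $\max_t|Y_t-f(X_t)|\le\sigma$ with probability at least $0.99$.

The letters $C$ and $c$ denote positive absolute constants.

### B. Age-Dependent Differential Privacy

Two laws are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times the probability given by the other, plus $\delta$.

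**Definition 1.** A mechanism is *$(\epsilon,\delta)$-age-dependent DP* if, for every $t$ and all $X,X'$ differing in one user, the laws of $(Y_1,\dots,Y_t)$ given $X_t=X$ and given $X_t=X'$ are $(\epsilon,\delta)$-close. It is *strongly* so if this holds conditionally on any trajectories of the other users.

The case $\delta=0$ of the first notion is the multi-query guarantee of [1], with peak privacy risk $\epsilon$. The strong notion implies the first by averaging.

Closeness is preserved by post-processing, and by mixtures with $\delta$ averaged. For product laws both parameters add [18, Theorem 3.16]. If the laws of an observation under the two values of a fair sign are $(1,1/10)$-close, adding the two defining inequalities gives
$$\Pr[\text{the sign is guessed correctly}]\le\frac{e+1/10}{e+1}<0.76.\tag{1}$$

We also use joint cumulants [14]:
$$\mathrm{cum}(U_1,\dots,U_k)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mathbb E\prod_{j\in B}U_j,\tag{2}$$
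where $\mathcal P$ ranges over set partitions. They are the derivatives at zero of the log moment generating function, and they add over independent vectors. The absolute coefficients in (2) sum to at most the number of ordered partitions, which is at most $2^kk!$.

### C. A Motivating Example

**Example 1.** A user has a bit $v_t\in\{0,1\}$, resampled uniformly with probability $1/\tau$ per slot. The user also has a sign $b_t$, resampled uniformly in every slot. The contribution to the sum is $v_tb_t$. This chain is reversible.

Add centered Gaussian noise with any covariance matrix whose diagonal is at most $\sigma^2$, where $\sigma\ge1$. Over $T\approx\tau/100$ slots, the bit is usually constant, and half of the eigenvalues of the covariance are at most $2\sigma^2$. Consider the energy of the output in the corresponding subspace. Its standard deviation is $O(\sigma^2\sqrt T)$, and its mean rises by at least $T/2$ when the bit is $1$. Privacy therefore needs $\sigma=\Omega(\tau^{1/4})$.

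The remedy is to make the variance of the noise random. For a general user this variance must itself fluctuate, and its fluctuations need random cumulants in turn. The next section carries out this recursion.

## IV. A Universal Noise for Reversible Data

### A. Guarantees

**Theorem 1 (Universal Noise).** *Let $\epsilon\in(0,1]$ and $\delta,\mu\in(0,1/2]$, let $\tau\ge2$ be an integer, and put $\Lambda=\log\frac{\tau}{\delta\mu}$. There is a process $Z$, whose law depends only on $(\epsilon,\delta,\mu,\tau)$, that always satisfies*
$$|Z_t|\le\frac1\epsilon\exp\Big(C\sqrt{\log(\tau/\delta)\log\Lambda}+C\log\Lambda\Big),\tag{3}$$
*such that $Y_t=f(X_t)+Z_t$ is strongly $(\epsilon,\delta)$-age-dependent DP for every population in $\mathcal R(\tau,\mu)$.*

*More generally, fix a user and $k\le1/\epsilon$ slots. Let $E,E'$ be two assignments of that user's states in these slots, each of probability at least $\mu$. Given the other users' trajectories, the laws of the entire output under $E$ and $E'$ are $(k\epsilon,k\delta)$-close.*

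For one user, write $x_t$ for the state and $\xi_t=\phi(x_t)$. The main step is a noise that absorbs $\xi$ on a finite block, conditionally on both endpoints.

**Proposition 1 (One Block).** *Let $T=2^H$, and let $\epsilon,\delta,\mu$ be as above. Put $L=\max\{L_0,\lceil\log_2\frac T{\delta\mu}\rceil\}$, where $L_0$ is a large absolute integer. There is a random $Z\in\mathbb R^T$ with*
$$\|Z\|_\infty\le\epsilon^{-1}\exp\big(C\sqrt{\log(T/\delta)\log L}+C\log L\big)$$
*and the following property. For every reversible user with at most $1/\mu$ states, there is a function $\eta\ge0$ with $\mathbb E\,\eta(x_0,x_T)\le\delta\mu$ such that, given $(x_0,x_T)$, the laws of $Z+(\xi_1,\dots,\xi_T)$ and $Z$ are $(\epsilon,\delta+\eta(x_0,x_T))$-close.*

### B. Two Tools

The first lemma is the only place where reversibility is used. Its proof is in Appendix A.

**Lemma 1 (Few Profiles).** *Let $m$ be a power of two and $p\ge1$ an integer. There is a subspace $V_m\subset\mathbb R^m$, of dimension at most $4(p+1)\log_2m+4$ and depending only on $m,p$, with the following property. For every reversible user with at most $1/\mu$ states, every integer $q\ge1$, and every function $|g|\le1$, the vector*
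$$v(s)=\mathbb E[g(x_{sq},x_{(s+1)q})\mid x_0,x_{mq}],\qquad0\le s<m,$$
*satisfies $\mathbb E\,\mathrm{dist}_\infty(v,V_m)\le\mu^{-2}3^{-p}$.*

The second tool is a bounded noise with adjustable cumulants. On the box $[-\pi p,\pi p)^A$, take the probability density
$$\psi(y)\propto\prod_{a=1}^A\big(2+\cos(y_a/p)\big)^p.$$
For a real power series $F(z)$ in $A$ variables, let $\|F\|$ be the sum of the absolute values of its coefficients. Call $\theta$ *admissible* if $\theta(0)=0$ and $\|\theta\|\le1/2$. For such $\theta$, define
$$\nu_\theta=e^{\theta(-\partial)}\psi .$$

**Lemma 2 (Adding Cumulants).** *For admissible $\theta$, $\nu_\theta$ is a probability density on the box. Let $\zeta\sim\nu_\theta$. Let $d$ be an independent random vector with $\|d\|_1\le1/4$, and put $\kappa(z)=\log\mathbb Ee^{\langle d,z\rangle}$.*

*(a) For admissible $\theta'$, the law of $\zeta+d$ is within $2\|\theta+\kappa-\theta'\|+4A(4/5)^p$ of $\nu_{\theta'}$ in total variation.*

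*(b) If $\theta=0$ and $d$ is constant, the law of $\zeta+d$ is within $4A(4/5)^p$ of a law that is $(\|d\|_1,0)$-close to $\psi$.*

The proof is in Appendix B.

### C. The Noise on One Block

Set $p=L^2$, $D=L^4$, $Q=L^{10}$, and $R=Q^2$. Let $K$ be the least positive integer with $R^{K^2}\ge8T/\delta$.

*Interpolation.* For a power of two $m\le T$, let $U_m=V_m+(V_{m/2}\oplus V_{m/2})$, with $U_1=V_1$. Its dimension is at most $D$. In a basis matrix of $U_m$, choose a square submatrix of full size and largest absolute determinant. Cramer's rule gives positions $t_r$ and vectors $b_r$ with $\|b_r\|_\infty\le1$ such that
$$\Pi v=\sum_{r=1}^Dv(t_r)b_r$$
is the identity on $U_m$. We pad with zero vectors if needed, and suppress the dependence on $m$. It follows that
$$\|v-\Pi v\|_\infty\le(D+1)\,\mathrm{dist}_\infty(v,U_m).\tag{4}$$

*Types.* Types index the nested cumulants. There is one type $o$ of level $0$, and it has weight $w(o)=1$. Recursively:

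- A *coordinate* of level $l\in\{1,\dots,H+1\}$ is a pair $a=(\alpha,r)$, where $\alpha$ is a type of level below $l$ and $1\le r\le D$. Its weight is $w(\alpha)$.
- A *type* of level $l\in\{1,\dots,H\}$ is a list $\beta=(l;a_1,\dots,a_k)$ of $k\ge2$ coordinates of level $l$, with repetitions allowed, whose weight $w(\beta)=\sum_jw(a_j)$ is at most $K$. We write $z^\beta=z_{a_1}\cdots z_{a_k}$.

A type of weight $w$ is a labeled plane tree with $w$ leaves, fewer than $w$ internal vertices, and at most $2w-2$ edges. Hence there are at most $(16LD^2)^w\le Q^w$ coordinates of weight $w$, and at most as many types. The total number of coordinates is at most
$$R^K\le R\cdot R^{(K-1)^2}\le 8RT/\delta\le4^L.$$
Define the scales
$$s_o=4R^{4K}/\epsilon,\qquad s_\beta=R^{-w(\beta)}\quad(\beta\ne o).$$

*Generation.* Let $\mathcal D_l$ be the partition of $(0,T]$ into intervals of length $2^l$, and put $\mathcal D_{H+1}=\mathcal D_H$. Each type $\alpha$ of level $j$ carries an array indexed by $\mathcal D_j$. The state $W^l$ consists of the arrays $W^l_\alpha$ of all types of level at most $l$.

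Start from $W^{H+1}=0$. For $l=H+1,\dots,1$, *step $l$* does the following independently for each $I\in\mathcal D_l$.

1. Form $\theta_I(z)=\sum_\beta W^l_\beta(I)z^\beta$, summed over the types of level $l$. At level $H+1$ this is zero.
2. Draw $\zeta_I\sim\nu_{\theta_I}$, indexed by the coordinates of level $l$.
3. For each type $\alpha$ of level below $l$, set
$$W^{l-1}_\alpha|_I=W^l_\alpha|_I+s_\alpha\Big(\sum_r\zeta_{I,(\alpha,r)}b_r+\omega\Big),\tag{5}$$
where $\omega$ is a fresh vector of independent uniform variables on $[-1,1]$.

The output is $Z=W^0_o$.

By (5), $\|W^l_\alpha\|_\infty\le(H+1)(\pi pD+1)s_\alpha\le L^8s_\alpha$. Therefore
$$\|\theta_I\|\le L^8\sum_{w\ge2}Q^wR^{-w}\le1/4,$$
so every draw is well defined. To define step $l$ on arbitrary inputs, replace any inadmissible $\theta_I$ by zero. Finally, $\|Z\|_\infty\le L^8s_o$ and $K\le1+\sqrt{\log(8T/\delta)/\log R}$ give the size bound of Proposition 1.

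### D. Proof of Proposition 1

We move the user's signal upward through the steps, one level at a time.

*1) The user's arrays.* Let $e_I$ be the pair of states at the endpoints of $I$. Let $\mathcal F_l$ be generated by the states at the multiples of $2^l$ in $[0,T]$. We define functions $g_\alpha$ of a pair of states by induction on the level, starting with $g_o(x,y)=\phi(y)$.

For $\alpha$ of level $j$, put
$$M^l_\alpha(J)=\mathbb E[g_\alpha(e_J)\mid\mathcal F_l]\qquad(J\in\mathcal D_j,\ j\le l\le H),$$
and $M^{H+1}_\alpha=0$. For $I\in\mathcal D_l$ and a coordinate $a=(\alpha,r)$ of level $l$, put
$$d_{I,a}=s_\alpha^{-1}\big(M^{l-1}_\alpha-M^l_\alpha\big)\big|_I(t_r).$$
For $l\le H$, the Markov property shows that $d_I$ is a function of the states at the endpoints and midpoint of $I$. It is the same function for all $I\in\mathcal D_l$. Given $\mathcal F_l$, these vectors are independent and have mean zero. For $\beta=(l;a_1,\dots,a_k)$, define
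$$g_\beta(e_I)=\frac1{k!}\,\mathrm{cum}(d_{I,a_1},\dots,d_{I,a_k}\mid e_I),$$
with value zero on pairs of probability zero.

*2) Their size.* Let $u_\alpha=4\max|g_\alpha|/s_\alpha$, and write $u_a=u_\alpha$ for $a=(\alpha,r)$. Then $|d_{I,a}|\le u_a/2$. By (2), any list of coordinates satisfies
$$\frac1{k!}\big|\mathrm{cum}(d_{I,a_1},\dots,d_{I,a_k}\mid e_I)\big|\le\prod_ju_{a_j}.\tag{6}$$
Thus a type $\beta$ of weight $w$ has $u_\beta\le R^{2w}\prod_ju_{a_j}$.

If $w=\sum_jw_j$ has at least two positive parts, then $\sum_jw_j^2\le w^2-w$. Induction now gives, for every type of weight $w$,
$$u_\alpha\le(4/s_o)^wR^{2(w^2-w)}\le\epsilon R^{-2Kw}.$$
Summing over all coordinates,
$$\sum_au_aR^{Kw(a)}\le\epsilon\sum_{w\ge1}Q^wR^{-Kw}\le\epsilon/2.\tag{7}$$
In particular, $\|d_I\|_1\le\epsilon/4$ and $\sum_{\beta\ne o}\max|g_\beta|\le1/8$.

For $l\le H$, let $\kappa_I(z)=\log\mathbb E[e^{\langle d_I,z\rangle}\mid e_I]$. It has no linear part, so its terms of weight at most $K$ are exactly $\sum_\beta g_\beta(e_I)z^\beta$, summed over the types of level $l$. By (6) and (7), the other terms satisfy
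$$\Big\|\kappa_I-\sum_\beta g_\beta(e_I)z^\beta\Big\|\le R^{-K^2}\sum_{k\ge2}2^{-k}\le\frac\delta{8T}.\tag{8}$$

*3) One level.* For $0\le l\le H+1$, let $\mathcal H_l$ be the output of steps $l,\dots,1$ applied to $W^l+M^l$, where $W^l$ is independent of the user. Then $\mathcal H_0=Z+\xi$, and $\mathcal H_{H+1}$ has the law of $Z$.

By (5), the restriction of $W^{l-1}_\alpha+M^{l-1}_\alpha$ to $I\in\mathcal D_l$ equals
$$(W^l_\alpha+M^l_\alpha)|_I+s_\alpha\Big(\sum_r(\zeta_I+d_I)_{(\alpha,r)}b_r+\omega+\rho_{l,I,\alpha}\Big),\tag{9}$$
where $\rho_{l,I,\alpha}=s_\alpha^{-1}(1-\Pi)(M^{l-1}_\alpha-M^l_\alpha)|_I$. The vector $\omega$ is uniform and independent of all other terms. Deleting $\rho_{l,I,\alpha}$ therefore costs at most its expected $\ell_1$ norm in total variation.

Let $l\le H$, and condition on $\mathcal F_l$ and $W^l$. The vectors $\zeta_I+d_I$ are then independent. The series
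$$\theta'_I=\theta_I+\sum_\beta g_\beta(e_I)z^\beta$$
is admissible. By Lemma 2(a) and (8), replacing $\zeta_I+d_I$ by a draw from $\nu_{\theta'_I}$ costs at most $\delta/(4T)+4^{L+1}(4/5)^p$.

For types of level $l$ we have $M^l_\beta(I)=g_\beta(e_I)$. So after these replacements, (9) is exactly step $l$ applied to $W^l+M^l$. This compares $\mathcal H_{l-1}$ with $\mathcal H_l$.

*4) The top level.* For $l=H+1$, the vector $d_I$ is constant given $(x_0,x_T)$, and $\theta_I=0$. Delete the residuals and apply Lemma 2(b). At a further cost of $4^{L+1}(4/5)^p$, the law of $\mathcal H_H$ becomes $(\epsilon,0)$-close to that of $\mathcal H_{H+1}$.

*5) The total.* There are $T$ pairs $(l,I)$ with $1\le l\le H+1$. Apart from the residuals, the costs sum to at most $\delta/4+T4^{L+1}(4/5)^{L^2}\le\delta/3$. Put
$$\eta(x_0,x_T)=3\,\mathbb E\Big[\sum_{l,I,\alpha}\|\rho_{l,I,\alpha}\|_1\ \Big|\ x_0,x_T\Big].$$
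Apply Lemma 1 to $I$ and to its two halves, or just to $I$ at the top level. With (4) and (7), this gives
$$\mathbb E\,\eta\le9(H+1)T(D+1)\mu^{-2}3^{-L^2}\le\delta\mu.$$

Given the endpoints, $Z+\xi$ is thus within $(\delta+\eta)/3$ of a law that is $(\epsilon,0)$-close to that of $Z$. Since $e^\epsilon<3$, the proposition follows. ∎

### E. Proof of Theorem 1

Let $T=2^H$ be the least power of two that is at least $\tau\lceil\log_2(32/(\delta\mu))\rceil$. Then $\Delta(T)\le\delta\mu/32$. Put
$$\epsilon_1=\frac{\epsilon}{2(H+3)},\qquad\delta_1=\frac{\delta}{16(H+3)}.$$
On every dyadic interval of length at most $T$, place an independent noise from Proposition 1 with parameters $(\epsilon_1,\delta_1,\mu)$. Let $Z$ be their sum. Each slot lies in $H+1=O(\Lambda)$ intervals, each interval has $L=O(\Lambda)$, and $\log(T/\delta_1)=O(\log(\tau/\delta)+\log\Lambda)$. This gives (3).

The other users contribute a known shift, so it suffices to study $Z+\xi$. Let $t_1,\dots,t_k$ be the protected slots. Let $U$ be the union of the dyadic blocks of length $T$ that contain some $t_j$, together with their neighboring blocks.

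*Inside $U$.* Repeatedly halve any piece that has some $t_j$ strictly inside it. This splits $U$ into at most $k(H+3)$ dyadic pieces. Condition on the states at all times not strictly inside a piece. These states determine whether $E$ holds, and the pieces become independent bridges.

Apply Proposition 1 to each piece, take the product, and average given $E$. For each piece, $\mathbb E[\eta\mid E]\le\delta_1$. Hence, given $E$, the laws of $Z+\xi$ and $Z+\xi\mathbf 1_{U^c}$ are $(k\epsilon/2,k\delta/8)$-close. The same holds given $E'$.

*Outside $U$.* Group the $t_j$ by the component of $U$ that contains them, and let each component of $U^c$ be a further group. There are at most $2k+1$ groups, and consecutive groups are at least $T$ slots apart. By the Markov property, the joint law of their states is within $2k\Delta(T)$ of the product of their marginals.

Under this product law, $E$ is independent of the states in $U^c$. So the true law of those states given $E$ is within $4k\Delta(T)/\mu$ of their law under the product. The laws of $Z+\xi\mathbf 1_{U^c}$ given $E$ and given $E'$ are therefore within $k\delta/4$.

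Chaining the three comparisons gives the factor $e^{k\epsilon}$ and the additive term $k\delta/8+e^{1/2}\cdot3k\delta/8\le k\delta$. The case $k=1$ is the first assertion of the theorem. ∎

## V. Optimality of the Error

### A. The Lower Bound

**Theorem 2 (Lower Bound).** *For every sufficiently large $\tau$, there is a chain in $\mathcal R(\tau,1/\tau)$ with $\tau^{o(1)}$ states, and a function $\phi$ into $[-1,1]$, such that neither of the following has peak error at most $\exp(c\sqrt{\log\tau\log\log\tau})$:*

*(a) an additive $(1,1/10)$-age-dependent DP mechanism for one user following this chain;*

*(b) a strongly $(1,1/10)$-age-dependent DP mechanism for $n\ge\tau$ users following this chain.*

*In both cases the mechanism may depend on the chain.*

**Corollary 1.** *Fix $\epsilon\in(0,1]$ and $a\ge1$. Let $\tau^{-a}\le\delta\le1/10$ and $\tau^{-a}\le\mu\le1/\tau$. Under strong $(\epsilon,\delta)$-age-dependent DP, the optimal peak error for the worst population in $\mathcal R(\tau,\mu)$ is*
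$$\exp\Big(\Theta\big(\sqrt{\log\tau\log\log\tau}\big)\Big)\qquad\text{as }\tau\to\infty.$$

The corollary combines Theorems 1 and 2. The proof of Theorem 2 rests on an attack that succeeds against every fixed bounded noise vector. From here on, the auxiliary symbols of Section IV are reused.

**Proposition 2 (Reconstruction).** *Let $S$ be a sufficiently large integer. There are*

- *a horizon $T\le\exp(C\log^2S/\log\log S)$;*
- *a chain $x_t=(a_t,v_t,b_t,y_t)$ on a product space of size at most $S^{12}$, with $v_t\in\{\pm1\}$, a symmetric transition matrix, and $\Delta(201T)\le1/2$;*
- *a function $|\phi|\le\log S$, and a decoder,*

*with the following property. For every fixed $z\in\mathbb R^T$ with $\|z\|_\infty\le S/4$, the decoder recovers $v_T$ from $a_T$ and $(z_t+\phi(x_t))_{t\le T}$ with probability at least $0.95$.*

The secret is written, with a fluctuating sign, into one of very many high-order cumulants. That sign is a product of signs on different time scales, each of which leaves a weak trace in the local mean. The decoder removes them one at a time by correlating the cumulants with the mean. Noise cannot make many orthogonal directions all correlate with a single scalar, so each round raises the signal-to-noise ratio.

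### B. Proof of Proposition 2

*1) The chain.* Let $D=\lfloor(\log S)^{1/3}\rfloor$. Let $w$ be the least integer with $N=D^w\ge S^{10}$. Then $N\le S^{11}$ and $w=O(\log S/\log\log S)$. Set
$$k=2w+2,\quad M=2w+3,\quad h=3w+4,$$
$$\eta=S^{-20},\quad B=S^{40},\quad L=S^{102h},\quad T=LB^h.$$
The *slow variables* evolve independently:

- The pair $(a,v)\in\{1,\dots,D\}^w\times\{\pm1\}$ is resampled uniformly with probability $1/(100T)$ per slot.
- For $1\le j\le h$, the sign $b^j$ is resampled uniformly with probability $\eta/(LB^{j-1})$ per slot.

Put $u=v\,b^1\cdots b^h$ and $\rho=1/(4D(w+1))$. Let $K_{a,u}$ be the symmetric circulant matrix on $\mathbb Z_M$ whose eigenvalue at the frequencies $\pm j$ is $\lambda_j$, where
$$\lambda_0=1,\qquad\lambda_j=\rho a_j\quad(1\le j\le w),\qquad\lambda_{w+1}=\rho u.$$
Here $a_j$ is the $j$th entry of $a$. The matrix is stochastic, and its entries are at least $1/(2M)$.

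The *fast variable* $y\in\mathbb Z_M$ moves by the average of the two matrices belonging to the old and the new slow variables. The joint transition matrix is symmetric, and there are $2^{h+1}NM\le S^{12}$ states. Let
$$\phi=\cos(2\pi y/M)+b^1+\dots+b^h,$$
so that $|\phi|\le h+1\le\log S$.

Couple two copies by using the same resamplings. Their slow variables agree after $200T$ slots, except with probability at most $e^{-2}+o(1)$. After that, their fast variables can be made to meet with probability at least $1/2$ per slot. Hence $\Delta(201T)\le1/2$.

*2) The cumulant that carries $u$.* Suppose that $y$ is stationary with matrix $K_{a,u}$. Take $r\le k$ times with successive gaps $s_1,\dots,s_{r-1}$. Expanding the cosines and using $r<M$,
$$\mathbb E\prod_{j=1}^r\cos\frac{2\pi y_{t_j}}M=2^{-r}\sum_{\substack{\varepsilon\in\{\pm1\}^r\\ \sum_j\varepsilon_j=0}}\ \prod_{j=1}^{r-1}\lambda_{|\varepsilon_1+\dots+\varepsilon_j|}^{s_j}.$$
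For $r<k$, no walk in this sum reaches $\pm(w+1)$. For $r=k$, exactly two do.

For $s\in\{1,\dots,D\}^w$, take the cumulant at $k$ times with gaps $(s_1,\dots,s_w,1,\dots,1)$. By (2), the vector of these $N$ cumulants is
$$\kappa_a+u\,\Phi e_a,\qquad\Phi=2^{1-k}\rho\,V^{\otimes w},\qquad V=\big((\rho j)^{i+1}\big)_{i,j=1}^D,\tag{10}$$
where $e_a$ is a standard basis vector and $\kappa_a$ does not depend on $u$.

The integer matrix $(j^{i+1})$ is a nonsingular Vandermonde matrix with rescaled columns. Cramer's rule gives $\|V^{-1}\|\le\rho^{-D-1}D\cdot D!\,D^{D^2}=S^{o(1)}$. Thus $\|\Phi^{-1}\|\le S^w$. In this section $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean or Frobenius norm.

*3) Reading a cell.* Split the horizon into $B^h$ cells of length $L$. In each cell, the decoder reads only the first $L_*=S^{60h}$ windows of $S$ slots. Each window is long enough to contain the patterns in (10).

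Let $\mathcal E$ be the event that $(a,v)$ is never resampled and no $b^j$ is resampled within a segment that is read. A union bound gives $\Pr[\mathcal E]\ge0.99-o(1)$. Write $(a,v)=(a_T,v_T)$, and let $b^j_\ell$ be the value of $b^j$ in the first slot of cell $\ell$.

In cell $\ell$, the decoder computes the mean $\tilde m_\ell$ of the values it reads. It computes the vector $\hat\kappa_\ell$ of the above cumulants under the empirical distribution of the $L_*$ windows. It then sets $\tilde G_\ell=\Phi^{-1}(\hat\kappa_\ell-\kappa_a)$.

Condition on a slow trajectory in $\mathcal E$. An empirical moment of order $r\le k$ is an average of terms bounded by $S^r$. Their covariances decay geometrically, since $y$ is refreshed with probability $1/2$ per slot. The moment therefore has standard deviation $O(S^rL_*^{-1/2})$. Its expectation is the corresponding moment of an independent sum of three terms: a uniformly chosen one of these windows of $z$, a constant, and a stationary window of cosines.

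By (2), each entry of $\hat\kappa_\ell$ is within $S^{2k}L_*^{-1/2}$ in $L^2$ of the cumulant of this sum. The cumulants of the windows of $z$ are at most $S^{2k}$. Put $R_0=S^{2h+3}$, and note that $S^w\sqrt N\,S^{2k}\le R_0$. By additivity and (10), $(\tilde G_\ell,\tilde m_\ell)$ approximates
$$G_\ell=\zeta_\ell+v\,b^1_\ell\cdots b^h_\ell\,e_a,\qquad m_\ell=c_\ell+b^1_\ell+\dots+b^h_\ell.\tag{11}$$
Here $\zeta_\ell$ and $c_\ell$ depend only on $z$, with $|\zeta_\ell|\le R_0$ and $|c_\ell|\le S/4$. The error satisfies
$$|\tilde G_\ell-G_\ell|+R_0|\tilde m_\ell-m_\ell|=O(R_0L_*^{-1/2})\quad\text{in }L^2.\tag{12}$$

*4) Combining the cells.* Arrange the cells, in order, as the leaves of a $B$-ary tree of height $h$. Put $R_j=R_0S^{-3j}$ and $F(A)=(1+A^\top A)^{-1}A^\top$.

Consider a node $I$ of height $j$ with children $i=1,\dots,B$. Let $m_I$ be the average of the $m_i$. Let $A$ have rows $G_i^\top/(R_j\sqrt B)$, and let $q$ have entries $(m_i-m_I)/(S\sqrt B)$, so that $|q|\le1$. Define
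$$G_I=R_jF(A)q.\tag{13}$$

The matrix $F(A)$ is the lower left block of the resolvent, at the imaginary unit, of the symmetric matrix $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. The resolvent identity therefore gives $\|F(A)\|\le1$ and
$$\|F(A+E)-F(A)\|\le\|E\|,\qquad\|F(A+E)-F(A)-F'(A)[E]\|\le\|E\|^2.\tag{14}$$
In particular, $|G_I|\le R_j$.

**Lemma 3 (Amplification).** *With the leaves (11), $S^h\langle G_{\rm root},e_a\rangle=v+O(h/S)$ in $L^2$.*

We prove Lemma 3 in Appendix C. The decoder applies (13) to the measured leaves and outputs the sign of $\langle\tilde G_{\rm root},e_a\rangle$. By (14),
$$|\tilde G_{\rm root}-G_{\rm root}|\le\max_\ell|\tilde G_\ell-G_\ell|+R_0\max_\ell|\tilde m_\ell-m_\ell|.$$
On $\mathcal E$, (12) bounds the $L^2$ norm of the right side by $O(B^{h/2}R_0L_*^{-1/2})=o(S^{-h})$. The decoder thus succeeds with probability at least $0.99-o(1)$, uniformly in $z$. ∎

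### C. Proof of Theorem 2

Take $S=\lfloor\exp(2c\sqrt{\log\tau\log\log\tau})\rfloor$, with $c$ so small that $T\le\sqrt\tau$. The chain of Proposition 2 then lies in $\mathcal R(\tau,1/\tau)$. Divide $\phi$ by $\log S$. Suppose that the peak error is at most
$$\sigma=\frac S{4\log S}-2,$$
which exceeds the bound in the theorem. Pair the states that differ only in $v$. By (1), no permitted adversary guesses $v_T$ with probability $0.76$, even when given $a_T$.

(a) The noise is independent of the user. Conditioning on it, the decoder succeeds with probability at least $0.99\cdot0.95$, a contradiction.

(b) Let $Z=(Y_t-f(X_t))_{t\le T}$, which may depend on the data. Let $\bar Z$ be $Z$ rounded to multiples of $1/\tau$ if $\|Z\|_\infty\le\sigma$, and zero otherwise. Its entropy is $O(\sqrt\tau\log\tau)$.

The users are independent, so the mutual informations between $\bar Z$ and their trajectories sum to at most this entropy. For some user $i$, the mutual information is therefore $o(1)$. By Pinsker's inequality, the joint law of $\bar Z$ and that user's trajectory is within $o(1)$ of the product law.

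The adversary subtracts the other users' contributions and adds a uniform $\omega\in[-1,1]^T$. It obtains $Z+\omega+\xi$, where $\xi$ is the signal of user $i$. Jointly with that user's trajectory, this is within total variation $0.01+T/\tau+o(1)$ of $\bar Z'+\omega+\xi$, where $\bar Z'$ is an independent copy of $\bar Z$. Since $\|\bar Z'+\omega\|_\infty\le\sigma+2$, the decoder succeeds with probability at least $0.94-o(1)$. This is again a contradiction. ∎

## VI. Two Limiting Examples

### A. Non-Reversible Chains

The mixing argument of Section IV-E does not use reversibility, and the Gaussian mechanism [18] hides an arbitrary bounded signal on $U$. In the parameter range of Corollary 1, this gives peak error $\sqrt\tau\,\mathrm{polylog}\,\tau$ on all of $\mathcal C(\tau,\mu)$. The exponent cannot be lowered.

**Proposition 3.** *For large $\tau$, there is a population in $\mathcal C(\tau,1/\tau)$ for which every $(1,1/10)$-age-dependent DP mechanism has peak error $\Omega(\sqrt\tau)$.*

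*Proof.* Let $\gamma=10^{-6}$, let $m$ be the largest even integer at most $\gamma\tau$, and let $n=\lfloor m/3\rfloor$. User $j$ moves on $\mathbb Z_m$. Its state is resampled uniformly with probability $1/\tau$, and otherwise increases by $j$. Take $\phi_j(x)=\cos(2\pi x/m)$, and put
$$\chi_j=e^{2\pi\mathrm i x_{j,m}/m},\qquad g_t=\sum_j\mathrm{Re}\big(\chi_je^{2\pi\mathrm i jt/m}\big).$$

For $t\le m$, $f(X_t)-g_t$ is a sum of $n$ independent centered terms. Each is bounded by $2$ and is nonzero with probability at most $\gamma$. Suppose that the peak error is at most $\sqrt{\gamma n}$. By Markov's inequality, with probability at least $0.98$,
$$\frac1m\sum_{t\le m}(Y_t-g_t)^2\le802\gamma n.$$
Let $\hat\chi_j=\frac2m\sum_{t\le m}Y_te^{-2\pi\mathrm ijt/m}$. On this event, Bessel's inequality gives $\sum_j|\hat\chi_j-\chi_j|^2\le3208\gamma n<n/100$. So some user has $\Pr[|\hat\chi_j-\chi_j|<1]\ge0.97$. The states $x$ and $x+m/2$ have opposite values of $\chi_j$, and pairing them contradicts (1). ∎

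### B. Pure Privacy

**Proposition 4.** *For the single user of Example 1 and large $\tau$, every additive $(1,0)$-age-dependent DP mechanism has peak error $\Omega(\sqrt\tau)$.*

*Proof.* Let $T=\lfloor\tau/100\rfloor$, let $\Psi(y)=\exp(-4|y|^2/T)$ on $\mathbb R^T$, and let $J=\mathbb E\Psi(Z)$. If the peak error is at most $\sigma$, then $J\ge0.99e^{-4\sigma^2}$.

Given $v_T=0$, the signal vanishes on all $T$ slots with probability at least $0.99$. So $\mathbb E[\Psi(Y)\mid v_T=0]\ge0.99J$.

Now fix $Z$ and the path of $v$, and let $\bar v$ be the average of this path. Averaging over the signs and using $\cosh x\le e^{x^2/2}$ gives $\mathbb E\Psi(Y)\le e^{-4\bar v}\Psi(Z)^{1-8/T}$. By Jensen's inequality,
$$\mathbb E[\Psi(Y)\mid v_T=1]\le(e^{-4}+0.01)J^{1-8/T}.$$
Privacy bounds the first conditional expectation by $e$ times the second. Hence $J^{8/T}\le e^{-2}$, and so $\sigma^2\ge T/16-1$. ∎

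## VII. Conclusion

For independent reversible users whose states are not too rare, a sum can be published in every slot under approximate age-dependent DP, with error subpolynomial in the mixing time. Against an adversary who knows the other users' trajectories, we determined the optimal peak error up to the constant in the exponent. The constants of the construction are large, and the result is an asymptotic one.

Three questions remain open. A non-additive mechanism might do better when the adversary knows only the other users' present states. Such a mechanism might also achieve subpolynomial error with $\delta=0$. Finally, Theorem 1 bounds the mean-square error as well, whereas our lower bound concerns only the peak error.

## Appendix

### A. Proof of Lemma 1

Take the vectors that are arbitrary at $s=0$ and are polynomials of degree at most $p$ on each range $2^j\le s<2^{j+1}$. Let $V_m$ be spanned by these vectors, their products with $(-1)^s$, and the reversals of both. Its dimension is as stated.

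For $\vartheta\ge0$, the function $e^{-\vartheta z}$ is bounded by $1$ on the disc whose center and radius both equal $\frac32 2^j$. By Cauchy's estimates, its Taylor polynomial of degree $p$ has error at most $3^{-p}$ on $[2^j,2^{j+1}]$. So $(\lambda^s)_s$ is within $3^{-p}$ of $V_m$ for every $\lambda\in[-1,1]$, with $0^0=1$. The same holds for $(\lambda^s\lambda'^{\,m-1-s})_s$ with $\lambda,\lambda'\in[-1,1]$, because this is such a vector or its reversal, times a factor of modulus at most $1$.

By reversibility, $P_i^q$ has real eigenvalues $\lambda_k\in[-1,1]$ and a basis of eigenfunctions $u_k$ that is orthonormal in $L^2(\pi_i)$. Expanding the transitions before and after the $s$th interval gives
$$\Pr[x_0=x,x_{mq}=y]\,v(s)=\pi_i(x)\pi_i(y)\sum_{k,l}c_{kl}\,u_k(x)u_l(y)\,\lambda_k^s\lambda_l^{m-1-s},$$
where $c_{kl}=\mathbb E[u_k(x_0)g(x_0,x_q)u_l(x_q)]\in[-1,1]$. Take distances to $V_m$ and sum over $x$ and $y$. The claim follows because $\mathbb E|u_k|\le1$ and there are at most $\mu^{-2}$ pairs $(k,l)$. ∎

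### B. Proof of Lemma 2

Extend $\psi$ periodically. Every derivative of $2+\cos y$ is at most $2+\cos y$ in absolute value. Differentiating $(2+\cos(y/p))^p$ a total of $r$ times produces $p^r$ terms, each with a factor $p^{-r}$. Hence $|\partial^\gamma\psi|\le\psi$ for every multi-index $\gamma$.

For $\|F\|<\infty$, the series $F(-\partial)\psi$ thus converges absolutely and is bounded by $\|F\|\psi$. By periodicity, its integral over the box is $F(0)$. The norm is submultiplicative, so $\|e^\theta-1\|\le e^{1/2}-1<1$. Therefore $\nu_\theta$ is a probability density, and $\nu_\theta\le2\psi$.

Comparing the regions $|y_a|>\pi p/2$ and $|y_a|\le\pi p/3$ shows that the first has $\psi$-probability at most $2(4/5)^p$. So reducing $\zeta+d$ modulo $2\pi p$ into the box changes it with probability at most $4A(4/5)^p$.

Since $\|\mathbb Ee^{\langle d,z\rangle}-1\|\le e^{1/4}-1<1/3$, we have $\|\kappa\|\le1/2$. By Taylor's theorem, the reduced vector has density
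$$\mathbb E\,\nu_\theta(y-d)=e^{(\theta+\kappa)(-\partial)}\psi(y).$$
Part (a) follows from $\|e^F-e^G\|\le e\|F-G\|$ for $\|F\|,\|G\|\le1$. In part (b), the reduced density is $\psi(y-d)$, and $|\partial_a\log\psi|\le1$. ∎

### C. Proof of Lemma 3

Write $\|U\|_4=(\mathbb E|U|^4)^{1/4}$. Multiply the signal term of $G_\ell$ in (11) by a parameter $\gamma$. For a node $I$ of height $j$, let $G^0_I$ and $\dot G_I$ be the value and the derivative of $G_I$ at $\gamma=0$, and put $\Gamma_I=S^j\dot G_I$.

**Claim.** *Let the leaves below a node $I$ of height $j\le h$ be*
$$G_\ell=\zeta_\ell+\gamma\,v_\ell\,b^1_\ell\cdots b^j_\ell\,e_a,\qquad m_\ell=c_\ell+b^1_\ell+\dots+b^j_\ell,$$
*for any fixed $|\zeta_\ell|\le R_0$, $|c_\ell|\le S/2-j$, and $v_\ell\in\{\pm1\}$. Let $\bar v$ be the average of the $v_\ell$. Then $\|\Gamma_I-\bar ve_a\|_4\le Cj/S$. In particular, $\|\Gamma_I\|_4\le2$.*

*Proof of the claim.* We use induction on $j$. The case $j=0$ is immediate.

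*The slowest sign.* Write $b=b^j$, and let $\beta_i$ be its value at the first leaf of child $i$. The probability that $b$ is not constant on a given child is at most $\eta$.

The $\beta_i$ form a symmetric two-state chain with one-step correlation $r\in[0,1-\eta/2]$. For sorted indices, $\mathbb E\beta_{i_1}\beta_{i_2}\beta_{i_3}\beta_{i_4}=r^{i_2-i_1+i_4-i_3}$. Over all quadruples, these moments sum to at most $96B^2\eta^{-2}=96B^4\eta^2$. Hence any vectors or matrices $U_i$ that are jointly independent of $b$ satisfy
$$\Big\|\frac1B\sum_i\beta_iU_i\Big\|_4\le4\eta^{1/2}\max_i\|U_i\|_4.\tag{15}$$

Let $\hat G_i,\hat\Gamma_i,\hat m_i$ be the values of $G^0_i,\Gamma_i,m_i$ when $b$ is deleted from both leaf formulas. They are independent of $b$. The rule (13) ignores a common shift of the means, and the derivative is linear in the leaf signals. So whenever $b$ is constant on child $i$,
$$G^0_i=\hat G_i,\qquad\Gamma_i=\beta_i\hat\Gamma_i.\tag{16}$$
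The induction hypothesis applies conditionally on $b$, with weights $v_\ell b_\ell$ and offsets $c_\ell+b_\ell$. Thus $\Gamma_i$ and $\hat\Gamma_i$ both have conditional $L^4$ norm at most $2$. It follows that $\|\Gamma_i-\beta_i\hat\Gamma_i\|_4\le4\eta^{1/4}$.

*The derivative.* Put $\Omega=(1+A^\top A)^{-1}$, evaluated at $\gamma=0$. Differentiating (13) gives $\Gamma_I=\Omega\,\Theta+\Xi$, where
$$\Theta=\frac1B\sum_i(m_i-m_I)\Gamma_i,\qquad|\Xi|\le\frac{2S}{R_j}\Big|\frac1B\sum_i\Gamma_i(G^0_i)^\top\Big|.$$
We bound the three ingredients in turn.

First, $|G^0_i|$ and $|\hat G_i|$ are at most $R_{j-1}=S^3R_j$. So (15) and (16) give $\|\Xi\|_4=O(S^4\eta^{1/4})=O(1/S)$.

Second, replacing $\Gamma_i$ by $\beta_i\hat\Gamma_i$ changes $\Theta$ by $O(S\eta^{1/4})$ in $L^4$. Let $\bar b_i$ and $\bar b_I$ be the averages of $b$ over the leaves of child $i$ and of $I$. Then
$$m_i-m_I=(\hat m_i-\hat m_I)+\beta_i+(\bar b_i-\beta_i-\bar b_I).$$
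The first term contributes $O(S\eta^{1/2})$, by (15). The last term depends only on $b$ and has $L^4$ norm $O(\eta^{1/4})$, so it contributes $O(\eta^{1/4})$. The middle term contributes $\frac1B\sum_i\hat\Gamma_i$, which is within $C(j-1)/S$ of $\bar ve_a$ by induction.

Third, $\Omega$ is independent of $a$, satisfies $0\preceq\Omega\preceq1$, and has $\mathrm{tr}(1-\Omega)\le|A|^2\le S^6$. Since $a$ is uniform,
$$\mathbb E|(1-\Omega)e_a|^4\le S^6/N\le S^{-4}.$$

Together these bounds give $\|\Gamma_I-\bar ve_a\|_4\le C(j-1)/S+O(1/S)$, where the last constant does not depend on $C$. This proves the claim.

*The remainder.* Return to the leaves (11), with $\gamma=1$. The claim applies at every node, conditionally on $v$ and the slower signs. Let $E_I=G_I-G^0_I-\dot G_I$, which vanishes at the leaves. By (14), a node of height $j$ satisfies
$$|E_I|\le\Big(\frac1B\sum_i|E_i|^2\Big)^{1/2}+\frac{S^{-2(j-1)}}{R_j}\cdot\frac1B\sum_i|\Gamma_i|^2.$$
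The last term has $L^2$ norm at most $4S^{j-2h-1}$. Summing over $j$, the $L^2$ norm of $E_{\rm root}$ is at most $8S^{-h-1}$.

Finally, $G^0_{\rm root}$ is independent of $a$. So $\langle G^0_{\rm root},e_a\rangle$ has $L^2$ norm at most $R_h/\sqrt N\le S^{-h-2}$. Combining these two bounds with the claim at the root proves the lemma. ∎
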